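# Dynamic Traffic Allocation on Creator Economy Platforms with Time-Varying Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Feng and Wan (2026) characterize the revenue-maximizing allocation of a constant stream of viewer traffic among $N$ creators with Bass follower growth. We keep their model but let total traffic be any known function $A(t)\ge0$ with finite discounted integral, a setting the Gittins index theorem does not cover. Every optimal policy consists of launch phases, which serve one accelerating creator, and balanced phases, which serve the most valuable mature creators. There are $O(N\log^*N)$ phases, however often traffic fluctuates.

We also determine when their activation-set policy survives. Suppose $A$ is positive and twice continuously differentiable with infinite total, and let $\delta$ be the discount rate. Then some activation-set policy is optimal for every population of creators, equal capabilities allowed, if and only if $(\delta+A'/A)/A$ is nondecreasing. The entry thresholds are explicit, and constant traffic gives back their theorem. For positive nondecreasing traffic we determine exactly which creators are ever served. The order of launches is not given in closed form for general traffic, where computing the optimal revenue is NP-hard.

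## 1. Introduction

A content platform earns twice from a viewer it sends to a creator. The view produces advertising revenue at once, and the viewer may become a paying follower. Since followers attract further followers, a small creator can be a poor use of the next view and an excellent use of the next million.

Wang, Feng and Wan (2026), hereafter WFW, study this trade-off under constant total traffic. Their main result (their Theorem 3) is a recursive policy. The platform serves an active set of creators with equal marginal values. When this common value falls to an outsider's threshold, the outsider joins. An outsider whose growth is still accelerating first receives one uninterrupted run of all the traffic, called a conditional reversal.

Audiences, however, grow, shrink and follow the seasons. The cost of carrying a creator through a slow start depends on how quickly traffic arrives, so the ranking of creators can change with the date. We let traffic follow a known profile $A(t)$ and ask three questions.

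**Research Question 1:** What does an optimal policy look like under arbitrary traffic? For every profile with finite discounted integral, Theorem 2 shows that only two kinds of phase occur and that there are $O(N\log^*N)$ phases. The implied constant is absolute, and $N$ phases can be necessary.

**Research Question 2:** How does the profile shape the long-run market? For positive traffic with infinite total, every creator who is ever served converges to a ceiling that does not depend on the profile. If traffic is also nondecreasing, an exact test decides who is served (Proposition 2).

**Research Question 3:** For which profiles does the activation-set policy remain optimal? Among positive $C^2$ profiles with infinite total, Theorem 3 gives a necessary and sufficient condition for it to be optimal for all populations. The condition covers constant traffic and a family of declining profiles. It excludes every profile that increases anywhere.

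Our main tool is a comparison that does not depend on the profile. Any two creators must make efficient use of the traffic they jointly receive, and the algebra of Bass growth limits how often they can then alternate. A bound on Davenport–Schinzel sequences turns this pairwise limit into a global one.

Section 2 discusses related work and Section 3 sets up the model. Sections 4 and 5 treat two and many creators, and Section 6 concludes. Proofs follow the references.

## 2. Literature Review

The problem studied here combines S-shaped returns, irreversible allocation over time, and a varying supply of the resource.

The closest paper is WFW. We take from it the model, the marginal value function, the conditional reversal, the follower ceilings and the integral form of the switching function. Its verification checks concavity of the Hamiltonian in the state at a fixed control. The standard sufficiency theorems ask for joint concavity or concavity of the maximized Hamiltonian, so we do not rely on that step.

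With constant traffic, the model is a deterministic continuous-time bandit. It is therefore covered, for general growth functions, by the index theory of Gittins (1979), Mandelbaum (1987) and El Karoui and Karatzas (1994), and we claim no novelty for that case. Varying traffic amounts to non-exponential discounting, under which the index theorem fails in general (Berry and Fristedt 1985). Berry and Fristedt (1979) use a regularity condition on the discount sequence to reduce a one-armed bandit to a stopping problem. Theorem 3 is similar in spirit, but concerns many arms and a different policy structure.

Static allocation with S-shaped returns is studied by Bobtcheff et al. (2008), Srivastava and Bullo (2014) and Udell and Boyd (2014). It is known to be NP-hard, and our Proposition 3 adapts the usual knapsack reduction. Lindner et al. (2021) study learning with single-peaked rewards, and Sun and Lin (2026) give performance guarantees for online allocation with increasing returns. Our subject is the form of exactly optimal policies.

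Methodologically, we borrow the change of clock used for machines of varying speed (see Megow and Verschae 2018) and the adjacent interchange argument of Smith (1956). In those scheduling models preemption never helps, whereas here it can (Example 1). We count phases with the sequences of Davenport and Schinzel (1965).

## 3. Model

**Creators and Revenue.** Creator $i\in\{1,\dots,N\}$ has capability $\rho_i$, capacity $m_i>0$ and initial follower base $S_i\in[0,m_i)$. We assume $\rho_1\ge\dots\ge\rho_N>0$, so ties are allowed. With traffic $\mathcal A_i(t)$ and followers $\mathcal S_i(t)$, the creator earns at rate $\rho_i[\mathcal A_i(t)+r\mathcal S_i(t)]$, where $r>0$. Revenue is discounted at rate $\delta>0$.

**Control and Dynamics.** A *traffic profile* is a measurable function $A\ge0$ with $0<\int_0^\infty e^{-\delta t}A(t)\,dt<\infty$. It is *persistent* if $A>0$ everywhere and $\int_0^\infty A=\infty$. A policy consists of measurable $\mathcal A_i\ge0$ with $\sum_i\mathcal A_i(t)=A(t)$. Followers grow according to the Bass (1969) law
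$$\dot{\mathcal S}_i=\mathcal A_i\,\mathcal F_i(\mathcal S_i),\qquad \mathcal F_i(s)=\Big(p\rho_i+q\frac{s}{m_i}\Big)\Big(1-\frac{s}{m_i}\Big),$$
where $p>0$ and $q\ge0$. The case $q=0$ is the linear model.

**Platform's Optimization Problem.** The platform maximizes
$$\Pi=\int_0^\infty e^{-\delta t}\sum_i\rho_i[\mathcal A_i(t)+r\mathcal S_i(t)]\,dt .$$

**Exposure and Marginal Value.** The *exposure* of creator $i$ is $X_i(t)=\int_0^t\mathcal A_i$. Then $\mathcal S_i=\sigma_i(X_i)$, where $\sigma_i'=\mathcal F_i(\sigma_i)$ and $\sigma_i(0)=S_i$. Put
$$\phi_i(x)=\rho_i\Big[1+\frac r\delta\mathcal F_i(\sigma_i(x))\Big],\qquad G_i(x)=\int_0^x\phi_i .$$
The *marginal value*, or simply value, of creator $i$ is $\Phi_i(t)=\phi_i(X_i(t))$.

The function $\phi_i$ increases strictly on an interval $[0,b_i]$ and then decreases strictly to $\rho_i$. We have $b_i>0$ exactly when $q>0$ and $S_i<m_i(q-p\rho_i)/(2q)$. A creator is *accelerating* while its exposure is below $b_i$, and *mature* from then on.

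**The Traffic Clock.** Let $U(t)=\int_0^tA$ and $I=U([0,\infty))$. Let $\nu$ be the image of the measure $\delta e^{-\delta t}dt$ under $U$. A *path* is a coordinatewise nondecreasing map $x:I\to\mathbb R_+^N$ with $\sum_ix_i(u)=u$. Its *return* is $R(u)=\sum_iG_i(x_i(u))$.

One path *weakly dominates* another if its return is nowhere smaller, and *dominates* it if the return is also somewhere larger. An undominated path is *efficient*.

**Lemma 1.**

*(a) Policies correspond to paths through $X_i=x_i\circ U$, and $\Pi=\frac r\delta\sum_i\rho_iS_i+\int_IR\,d\nu$.*

*(b) An optimal path exists, and every optimal path is efficient.*

*(c) If a path is efficient, so is its restriction to any set of creators, parametrized by their total exposure.*

Runs and phases below are intervals of the traffic clock $u$.

## 4. Optimal Policy: Two Creators

### 4.1. The Linear Model

In the linear model all creators are mature. The *balancing rule* for a set of mature creators serves those with the highest value and keeps their values equal. The following standard water-filling fact holds for all $N$ and $q$.

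**Proposition 1.** *Let $x$ be efficient, and let $M$ be the set of creators mature at $u_0$. From $u_0$ on, the traffic that $M$ receives is divided by the balancing rule. In particular, equalities and weak inequalities between values of mature creators persist. If $q=0$, the balancing rule is the unique optimal policy for every traffic profile.*

### 4.2. The Bass Model

A *run* is an interval on which one creator receives all the traffic.

**Theorem 1.** *Every efficient path of two creators $j,k$ has the following form.*

*(a) While both are accelerating, it consists of at most eight runs.*

*(b) While $j$ is accelerating and $k$ is mature, it consists of three possibly empty runs, in the order $k,j,k$.*

*(c) Once both are mature, it follows the balancing rule.*

Part (a) is where Bass growth matters. Compare the speeds at which two accelerating creators gain value when they stand at the same value. The ranking of these speeds changes at most once as the value rises. On a range where one creator is always at least as fast, an efficient path equalizes the two values at most three times.

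## 5. Optimal Policy: Multiple Creators

### 5.1. The Bass Model

#### 5.1.1. The Optimal Policy.

A *launch phase* of $j$ is a maximal interval on which $j$ is accelerating and receives all the traffic. A *balanced phase* is a maximal interval on which the balancing rule for the mature creators allocates all the traffic and the set served is constant.

Let $\lambda_s(n)$ be the greatest length of a word on $n$ letters that has no equal adjacent letters and no alternating subsequence $jkjk\cdots$ of length $s+2$. Each pair of letters is adjacent at most $s$ times, so $\lambda_s(n)\le s\binom n2+1$. For fixed $s$, Szemerédi (1974) proved $\lambda_s(n)=O(n\log^*n)$, where $\log^*$ is the iterated logarithm. Pettie (2015) gives sharper bounds.

**Theorem 2.** *Take any traffic profile and any $N$ creators, $n$ of whom are initially accelerating. Every optimal policy has the following properties.*

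*(a) It consists of finitely many launch phases and balanced phases.*

*(b) Between two launch phases of the same creator, no creator who was mature during the first of them receives traffic.*

*(c) It has at most $\lambda_8(n)$ launch phases, and at most $2\lambda_8(n)+N=O(N\log^*N)$ phases in all.*

*(d) Suppose $A>0$, and let $\Phi^*(t)$ be the value of the creators served at time $t$. For every $i$ and $t$,*
$$\int_t^\infty e^{-\delta s}\,[\Phi^*(s)-\Phi_i(s)]\,ds\ \ge\ 0,$$
*with equality on the closure of every phase in which $i$ is served.*

An optimal policy is thus determined by a word of length $K\le\lambda_8(n)$, which lists the launches, and by their $2K$ endpoints. Part (d) gives equations for these endpoints: over any pause in a creator's service, the discounted average of $\Phi^*$ equals that creator's value.

The bound in (c) is sharp up to the factor $\log^*N$. Indeed, the linear model has $N$ phases if traffic is persistent and the initial values are distinct and exceed $\rho_1$.

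#### 5.1.2. Long-Term Follower Base.

For $a\in(0,\infty]$ define
$$\Gamma_j(a)=\sup_{z>0}\frac{\int_0^ze^{-\delta y/a}\phi_j(y)\,dy}{\int_0^ze^{-\delta y/a}\,dy}.$$
For finite $a$, this is the initial Gittins index of creator $j$ under constant traffic $a$.

**Proposition 2.** *Under persistent traffic, every optimal policy satisfies the following.*

*(a) Creator 1 is served. Every creator $j$ who is ever served belongs to the final balanced phase, in which the common value decreases to $\rho_1$. Hence $\mathcal S_j(t)$ converges to the largest root of $\rho_j[1+\frac r\delta\mathcal F_j(s)]=\rho_1$.*

*(b) Creator $j$ is never served if $\Gamma_j(\sup A)\le\rho_1$. It is served if $\underline a=\liminf_{t\to\infty}A(t)>0$ and $\Gamma_j(\underline a)>\rho_1$.*

*In particular, if $A$ is nondecreasing with limit $a\le\infty$, then $j$ is served if and only if $\Gamma_j(a)>\rho_1$.*

The ceilings in (a) are those that WFW found for constant traffic. On a platform whose traffic increases without bound, $j$ is served exactly when $G_j(z)>\rho_1z$ for some $z$.

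### 5.2. The Range of the Activation-Set Policy

The following definition is WFW's recursion with its thresholds left free.

**Definition 1.** A policy made of finitely many launch and balanced phases is an *activation policy* if:

1. Every launch phase ends at the creator's peak $b_j$, so no creator is launched twice.
2. Whenever the launch of $j$ starts at a positive time, all creators served so far have a common value $c$, and no mature creator has a higher one. Creator $j$ then keeps all the traffic until its value has peaked and come down to $c$.

The run in condition 2 is the *conditional reversal*. Define
$$c_j(t)=\sup_{T>t}\frac{\int_t^Te^{-\delta s}\phi_j\big(U(s)-U(t)\big)\,ds}{\int_t^Te^{-\delta s}\,ds},
\qquad
\kappa(t)=\frac{\delta+A'(t)/A(t)}{A(t)} .$$

**Theorem 3.** *Fix $p,q,r,\delta>0$ and a persistent, twice continuously differentiable traffic profile.*

*(a) In an optimal activation policy, a creator $j$ first served at a time $t>0$ starts when the common value of those already served equals $c_j(t)$.*

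*(b) If $\kappa$ is nondecreasing, then for every population of creators, every optimal policy is an activation policy.*

*(c) If $\kappa$ is not nondecreasing, there is a population of three creators of equal capability for which no activation policy is optimal.*

To interpret the condition, put $B=1/A$, so that $\kappa=\delta B-B'$. The condition says that $e^{-\delta t}B'$ is nonincreasing. It holds whenever $1/A$ is concave, for instance for $A(t)=(1+t)^{-\beta}$ with $0\le\beta\le1$. It fails if $A'(t_0)>0$ at any $t_0$, since it would then force $B'(t)\le B'(t_0)<0$ for all later $t$, contradicting $B>0$.

**Corollary 1 (constant traffic).** *Let $A$ be constant and $q>0$. The optimal policies are exactly the activation policies that begin with a creator of largest $\Gamma_j(A)$, serve precisely the creators with $\Gamma_j(A)>\rho_1$, and admit each later creator when the common value reaches its $\Gamma_j(A)$.*

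This is WFW's Theorem 3, with thresholds $\eta_j=\Gamma_j(A)-\phi_j(0)$. Their statement also calls for a creator $k$ with $\phi_k(0)>\Gamma_j(A)$ for all $j\ne k$. Two nearly identical accelerating creators have no such $k$, and the corollary does not need one.

Under rising traffic, a launch can be interrupted before its peak. To show this, fix $\rho<q/p$ and consider the *unit creator*, with capability $\rho$, capacity 1 and no followers. Let $\varphi$ be its value function, $b$ its peak exposure, and $P=\varphi(b)$. Changing the capacity to $m$ and adjusting the initial followers produces any value function $x\mapsto\varphi(y+x/m)$ with $y\ge0$.

For $c\in(\rho,P]$, let $z(c)\ge b$ solve $\varphi(z(c))=c$. The integral $\int_0^{z(c)}(\varphi-c)$ is strictly decreasing in $c$, positive at $\varphi(0)$ and negative at $P$. Let $c^*$ be its zero.

**Example 1.** Choose $c\in(\varphi(0),c^*)$ and $y_c<b$ with $\varphi(y_c)=c$. The integral
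$$J(a)=\int_0^{z(c)}e^{-\delta y/a}[\varphi(y)-c]\,dy$$
is negative for small $a$ and positive for large $a$. Pick $a<a'$ with $J(a)<0<J(a')$. Let traffic equal $a$ until time $z(c)/a$ and $a'$ afterwards.

Let $\phi_1(x)=\varphi(y_c+x/m)$ and $\phi_2=\varphi$. For large $m$, every optimal policy launches creator 1, interrupts that launch to serve creator 2, and later resumes it.

For general traffic, our theorems leave the order of launches open. The next result shows a computational obstacle to a simple general rule.

**Proposition 3.** *Fix positive rationals $p,q,r,\delta$. It is NP-hard to decide whether the optimal revenue exceeds a given rational number. This holds even if all creators have equal capability and no followers, and traffic is constant up to a deadline and zero afterwards.*

### 5.3. Extension to Multiple Creator Types

Our results allow identical creators, and they correct the aggregation rule in Section 5.2 of WFW, which divides a type's traffic equally among its members. By Theorem 2(a), that rule is strictly suboptimal whenever it gives traffic to a type with at least two accelerating members, even if $A$ is constant. Such creators must be launched one at a time.

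Types may also have their own parameters $p_i,q_i,r_i$. Theorem 2 then holds with $\lambda_{14}$ in place of $\lambda_8$, while Proposition 2 and Theorem 3(a,b) are unchanged. The only modification to the proofs is given at the end of EC.3.

## 6. Conclusion

Balancing mature creators and launching accelerating creators one at a time are optimal under every known traffic profile with finite discounted integral, and the number of phases is nearly linear. The stricter activation-set pattern is more fragile. For persistent $C^2$ traffic, it is valid for all populations exactly when $\kappa$ is nondecreasing.

We do not claim that the constant eight in Theorem 1 is best possible, and we do not know whether $O(N)$ phases always suffice. Traffic forecasts that are revised over time and follower churn are not covered.

# Proofs of Statements

## EC.1. Proof of Lemma 1

(a) The increments of $X_i$ are bounded by those of $U$, so $X_i=x_i\circ U$ for a path $x$. Conversely, the coordinates of a path are 1-Lipschitz, so $x_i\circ U$ is absolutely continuous and its derivative defines a policy.

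By Fubini's theorem, $\int e^{-\delta t}\mathcal A_i\,dt=\delta\int e^{-\delta t}X_i\,dt$. Also $G_i(x)=\rho_ix+\frac{r\rho_i}\delta(\sigma_i(x)-S_i)$. These two identities give the formula for $\Pi$.

(b) By the Arzelà–Ascoli theorem, paths form a compact set under locally uniform convergence. We have $0\le R(u)\le Cu$ for a constant $C$, and $\int u\,d\nu=\int e^{-\delta t}A\,dt<\infty$. So $\Pi$ is continuous and attains its maximum. Returns are continuous and $\nu$ charges every nondegenerate subinterval of $I$, so a dominated path is not optimal.

(c) Let $s(u)$ be the total exposure of the chosen creators. Their exposures can be written as $\xi_i(s(u))$ for a path $\xi$. If $\tilde\xi$ dominates $\xi$, replace $\xi_i\circ s$ by $\tilde\xi_i\circ s$ and leave the other creators unchanged. The resulting path dominates $x$. ∎

## EC.2. Proof of Proposition 1

For $\ell>\max_{i\in M}\rho_i$, let $y_i(\ell)$ be the least $y\ge x_i(u_0)$ with $\phi_i(y)\le\ell$. Let $\ell$ fall from the highest value in $M$ to $\max_{i\in M}\rho_i$. Each $y_i$ is then continuous and nondecreasing, and their sum increases strictly to infinity. This traces the balancing rule.

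At each point, the creators that have moved have value $\ell$ and the others have value at most $\ell$. By strict concavity, this point uniquely maximizes $\sum_{i\in M}G_i$ among the vectors with the same total that are at least $x_M(u_0)$. So the balancing rule dominates every other continuation for $M$. Now apply Lemma 1. ∎

## EC.3. Proof of Theorem 1

Part (c) is Proposition 1. It suffices to prove (a) and (b) on compact pieces of the path.

Write $(x,y)$ for the exposures of $(j,k)$, and put
$$W(x,y)=G_j(x)+G_k(y),\qquad D(x,y)=\phi_j(x)-\phi_k(y).$$
On an antidiagonal $x+y=u$, the derivative of $W$ with respect to $x$ is $D$.

Two points of a path can be joined by two *corners*: $\langle jk\rangle$ serves $j$ and then $k$, and $\langle kj\rangle$ does the reverse. Among all connections, they have the largest and the smallest $x$, respectively, on every antidiagonal. No piece of an efficient path is dominated by a piece with the same endpoints.

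**Part (b).** Here $D$ increases strictly in both coordinates. Split the piece where $D$ changes sign, allowing either part to be empty. On the rectangle spanned by the first part, $D<0$ except possibly at the last point. That part must therefore be $\langle kj\rangle$. Likewise the second part is $\langle jk\rangle$.

**Part (a).** Here $W$ is strictly convex on antidiagonals. Call a point with $D=0$ a *tie*, and call the common value there its *level*. A tie uniquely minimizes $W$ on its antidiagonal within $[0,b_j]\times[0,b_k]$. The levels of successive ties on a path increase strictly.

*Step 1: pieces of constant sign.* If $D\ge0$ along a piece, increasing $x$ on an antidiagonal strictly increases $W$. So the piece either equals $\langle jk\rangle$ or is dominated by it. The same holds for $D\le0$ and $\langle kj\rangle$.

*Step 2: the speeds cross at most once.* Direct calculation gives
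$$\phi_i'=(\phi_i-\rho_i)\,\mathcal F_i'(\sigma_i),\qquad m_i^2(\mathcal F_i')^2=(p\rho_i+q)^2-4q\mathcal F_i .$$
Hence $\phi_i'=v_i(\phi_i)$ on $[0,b_i]$, where, for a constant $C_i>0$,
$$v_i(\ell)=C_i(\ell-\rho_i)\sqrt{P_i-\ell},\qquad P_i=\rho_i\Big[1+\frac{r(p\rho_i+q)^2}{4q\delta}\Big].\tag{EC.1}$$

Let $\Lambda=\phi_j([0,b_j])\cap\phi_k([0,b_k])$. If $\rho_j\ge\rho_k$, then $P_j\ge P_k$. Both $(\ell-\rho_j)/(\ell-\rho_k)$ and $(P_j-\ell)/(P_k-\ell)$ are then nondecreasing in the interior of $\Lambda$. The other case is symmetric, so $v_j/v_k$ is monotone.

Let $\tau_i$ be the inverse of $\phi_i$ on $[0,b_i]$, so that $\tau_i'=1/v_i$. It follows that $\Lambda$ is the union of at most two closed intervals on each of which $\tau_k-\tau_j$ is monotone. Fix one such interval $\Lambda_0$, and name the creators so that $\tau_k-\tau_j$ is nondecreasing on it.

*Step 3: between two ties with levels in $\Lambda_0$, a piece of the form $k,j,k$ is weakly dominated by a corner.* Shift coordinates so that the ties are $(0,0)$ and $(L_j,L_k)$. The ties between them form a curve $y=\gamma(x)$ with $\gamma(x)-x$ nondecreasing, and $D(x,y)$ has the sign of $\gamma(x)-y$. Therefore $L_j\le L_k$ and
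$$D(x,x)\ge0,\qquad D(x,x+L_k-L_j)\le0,\qquad \operatorname{sign}D(x,x+h)\text{ is nondecreasing in }x\tag{EC.2}$$
for every fixed $h$, within the rectangle.

For $a\in[0,L_k]$, let $R_a$ be the return of the piece that gives $a$ to $k$, then $L_j$ to $j$, then the rest to $k$. The corners have returns $R_0$ and $R_{L_k}$. Their difference $H=R_0-R_{L_k}$ vanishes at both ends, and
$$H'(u)=\begin{cases}D(u,u)\ge0,&0<u<L_j,\\ \phi_k(u-L_j)-\phi_k(u)<0,&L_j<u<L_k,\\ -D(u-L_k,u-L_j)\ge0,&L_k<u<L_j+L_k.\end{cases}$$
So there is a $u^*$ with $H\ge0$ on $[0,u^*]$ and $H\le0$ afterwards.

Suppose $a\le u^*$, and let $\Delta=R_0-R_a$. Then $\Delta=H\ge0$ on $[0,a]$, and $\Delta=0$ from $a+L_j$ on. In between,
$$\Delta'(u)=\begin{cases}\phi_j(u)-\phi_j(u-a)\ge0,&u<L_j,\\ -D(u-a,u-L_j),&u>L_j.\end{cases}$$

Suppose instead that $a>u^*$, and let $\Delta=R_{L_k}-R_a$. Then $\Delta=0$ on $[0,a]$, and $\Delta=-H\ge0$ from $a+L_j$ on. In between,
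$$\Delta'(u)=\begin{cases}-D(u-a,u),&u<L_k,\\ \phi_j(u-L_k)-\phi_j(u-a)\le0,&u>L_k.\end{cases}$$

In both cases (EC.2) shows that $\Delta$ is first nondecreasing and then nonincreasing on $[a,a+L_j]$. It is nonnegative at both ends of this interval, so $\Delta\ge0$ everywhere.

*Step 4: an efficient path has at most three ties with levels in $\Lambda_0$.* Let $Q$ be its piece from the first such tie to the last. Call a connection of these two points a *chain* if it is a finite concatenation of corners between ties.

Two consecutive corners of the same type are weakly dominated by a single corner, by Step 1. So is $\langle kj\rangle$ followed by $\langle jk\rangle$, by Step 3. Repeating these replacements, we find that every chain is weakly dominated by some $Q_\ell$. Here $Q_\ell$ follows $\langle jk\rangle$ to the tie at level $\ell$ and then follows $\langle kj\rangle$, and either corner may be empty. The family $\{Q_\ell\}$ is compact.

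Next, $Q$ is a uniform limit of chains. To see this, take a grid of mesh $\varepsilon$ containing both endpoints. For each grid point, mark the nearest tie time weakly before it and the nearest weakly after it. If two consecutive marks are more than $\varepsilon$ apart, there is no tie between them, so $Q$ is a corner there by Step 1. Between all other consecutive marks, replace $Q$ by a corner. This changes each coordinate by at most $\varepsilon$.

Passing to the limit, some $Q_\ell$ weakly dominates $Q$. By efficiency their returns are equal. At any tie time of $Q$, the piece $Q_\ell$ therefore also minimizes $W$ on the antidiagonal, so it is at a tie too. But $Q_\ell$ has at most three ties.

*Step 5: counting.* By Steps 2 and 4, the path has at most six ties. They cut it into at most seven pieces of constant sign. Merge neighbouring pieces of equal sign. By Step 1, the resulting pieces are corners of alternating types. The last run of each continues into the first run of the next, so there are at most eight runs. ∎

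*Creator-specific parameters.* With parameters $p_i,q_i,r_i$, formula (EC.1) still shows that $v_j^2-v_k^2$ is a polynomial of degree at most three. So Step 2 gives at most four intervals, and Step 5 gives at most twelve ties and fourteen runs. The proofs of Theorem 2, Proposition 2 and Theorem 3(a,b) use common parameters nowhere else.

## EC.4. Proof of Theorem 2

By Lemma 1, Theorem 1 applies to every pair of creators.

(a) Fix an initially accelerating creator $j$. While $x_j<b_j$, its joint path with any other creator consists of at most eleven runs. Hence other creators receive traffic at only finitely many values of $x_j\in[0,b_j)$. Between these values, $j$ receives all the traffic. So all traffic given to accelerating creators lies in finitely many launch phases.

In the gaps left by these phases, the set of mature creators is fixed and receives all the traffic. By Proposition 1, the balancing rule is used. The set served only grows within a gap, so each gap has finitely many balanced phases.

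(b) Otherwise an accelerating $j$ and a mature $k$ would be served in the order $j,k,j$, contrary to Theorem 1(b).

(c) List the creators of the $K$ launch phases in order. Creators mature only through their own launch phases, so (b) shows that adjacent letters differ.

Suppose two letters alternate in a subsequence of length ten. Both creators are accelerating throughout the first nine of these phases, which contradicts Theorem 1(a). Hence $K\le\lambda_8(n)$.

There are at most $K+1$ gaps. Inside a gap, a new phase begins only when the highest mature value meets the next highest. This reduces the number of distinct mature values by one. That number starts at no more than $N-n$. Since ties persist, it can rise only when a creator matures, and then only by one. So there are at most $N-1$ such meetings, and the number of phases is at most $K+(K+1)+(N-1)$.

(d) Since $A>0$, the measure $\nu$ has no atoms. Define the continuous functions
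$$Y_i(u)=\int_{v>u}\phi_i(x_i(v))\,d\nu(v),\qquad Y=\max_iY_i .$$
Paths form a convex set. Differentiating $\Pi$ at $x$ in the direction of another path $\tilde x$ and applying Fubini's theorem gives
$$0\ \ge\ \sum_i\int\phi_i(x_i)(\tilde x_i-x_i)\,d\nu=\sum_i\int_IY_i\,(\tilde x_i'-x_i')\,du .$$
Let $\tilde x$ always serve the first creator with $Y_i=Y$. It follows that $x_i'(Y-Y_i)=0$ almost everywhere.

On a phase in which $i$ is served, $x_i$ is strictly increasing. By continuity, $Y_i=Y$ on the closure of that phase. Let $f=R'$ be the value of the creators being served. Summing over phases gives $Y(u)=\int_{v>u}f\,d\nu$. Therefore
$$E_i(u):=\int_{v>u}[f(v)-\phi_i(x_i(v))]\,d\nu(v)\ \ge0,\tag{EC.3}$$
with equality on the closure of every phase that serves $i$. In calendar time this is (d). ∎

## EC.5. Proof of Proposition 2

(a) The last phase is unbounded, so it is balanced. Let $M$ be the set it serves. The common value decreases to $\rho^*=\max_{i\in M}\rho_i$.

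A creator $j\notin M$ has a constant value during this phase. This value is at most $\rho^*$, since otherwise $E_j(u)<0$ for large $u$. As $\phi_1>\rho_1\ge\rho^*$, we obtain $1\in M$ and $\rho^*=\rho_1$.

Suppose some $j\notin M$ is served, and let $u$ be the end of its last phase. After $u$ its value is at most $\rho_1$, and so is below that of creator 1. Then $E_1(u)<E_j(u)=0$, contradicting (EC.3).

(b) Let $\bar a=\sup A$, and suppose $\Gamma_j(\bar a)\le\rho_1$. Then $j\ne1$, and
$$\int_0^ze^{-\delta y/\bar a}[\phi_j(y)-\rho_1]\,dy\le0\quad\text{for all }z.$$
Put $t(y)=\inf\{t:X_j(t)>y\}$, with $\inf\emptyset=\infty$. The function $t(y)-y/\bar a$ is nondecreasing. The second mean value theorem therefore gives
$$\delta\int_0^\infty e^{-\delta t}[G_j(X_j)-\rho_1X_j]\,dt=\int_0^\infty e^{-\delta t(y)}[\phi_j(y)-\rho_1]\,dy\le0 .$$
On the other hand, $G_1(X_1+X_j)-G_1(X_1)>\rho_1X_j$ whenever $X_j>0$. If $j$ were served, handing all its traffic to creator 1 would strictly increase $\Pi$.

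Now suppose $\Gamma_j(\underline a)>\rho_1$ and $j$ is never served. By continuity, there are $z,\varepsilon>0$ and $a\in(0,\underline a)$ with
$$\beta:=\int_0^ze^{-\delta y/a}[\phi_j(y)-\rho_1-\varepsilon]\,dy>0 .$$
Choose $T$ such that, after $T$, we have $A\ge a$ and $\Phi^*\le\rho_1+\varepsilon$. Give $j$ traffic at rate $a$ on $[T,T+z/a]$, and let the others follow their old path with the remaining traffic. Their return at time $t$ falls by at most $(\rho_1+\varepsilon)X_j(t)$. So $\Pi$ rises by at least $e^{-\delta T}\beta>0$, a contradiction. ∎

## EC.6. Proof of Theorem 3

The measure $\nu$ has density $\omega(u)=\delta e^{-\delta t}/A(t)$ at $u=U(t)$, and $(\log\omega)'(u)=-\kappa(t)$. Thus $\kappa$ is nondecreasing exactly when $\omega$ is log-concave. We use three observations.

*Interchange.* We have $\int R\,d\nu=\int fw\,du$, where $w(u)=\int_u^\infty\omega$. Consider adjacent blocks of lengths $L,L'$, the first starting at $\theta$, that serve disjoint sets of creators. Let $f_1,f_2$ be the values served in them, as functions of the position in the block. Exchanging the blocks changes $\Pi$ by
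$$\int_0^L\!\!\int_0^{L'}[f_2(z)-f_1(y)]\,\omega(\theta+y+z)\,dz\,dy.\tag{EC.4}$$
Indeed, the weight of $f_2(z)$ rises by $w(\theta+z)-w(\theta+L+z)$, and that of $f_1(y)$ falls by $w(\theta+y)-w(\theta+L'+y)$.

*Single crossing.* Let $\psi$ be nonpositive before $y_0$ and nonnegative after it. Then $\int\psi g\le g(y_0)\int\psi$ for nonincreasing $g$. The inequality is reversed for nondecreasing $g$. It is strict if $g$ is strictly monotone and $\psi$ is not almost everywhere zero.

*Highest value.* On an optimal path, a creator $i$ who is served just before $u$ and is mature at $u$ has the highest value among the creators mature at $u$. If $k$ had a higher one, Proposition 1 would give $E_k(u)<E_i(u)=0$.

**Part (a).** Consider a launch of $j$ that starts from zero exposure at $\theta>0$, just after a mature creator $i$ of value $c$ is served. Call it *complete* if $j$ keeps all the traffic until its value has peaked and fallen to $c$. Let $z_j(c)$ be its exposure at that point.

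On an optimal path, $E_i(\theta)=E_j(\theta)=0$. After a complete launch, $i$ and $j$ remain tied. Subtracting the two equalities gives
$$\int_0^{z_j(c)}[\phi_j(y)-c]\,\omega(\theta+y)\,dy=0.\tag{EC.5}$$
In particular $c>\phi_j(0)$. As a function of its upper limit, this integral falls, rises to zero at $z_j(c)$, and then falls again. So $c$ is the largest weighted average of $\phi_j$ over an initial interval, which is $c_j(t)$ at $\theta=U(t)$.

Now suppose all launch phases end at peaks and all launches at positive times are complete. Then, outside an opening launch and the reversals, all creators served so far share the highest mature value. This holds at the end of an opening launch by the highest-value observation. Balancing preserves it, and a complete launch restores it. So such an optimal policy is an activation policy. It also follows that an initially mature creator $j$ enters when the common value equals $\phi_j(0)=c_j(t)$.

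**Part (b).** Let $\omega$ be log-concave, and take an optimal path.

*Step 1: every launch phase ends at the peak.* Suppose a launch phase of $i$ ends at $u_1$, before the peak, with value $c$. By Proposition 2(a), $i$ eventually matures, so it has a next launch phase, starting at some $u_2$. By (EC.3), on $[u_1,u_2]$ the function $E_i(u)=\int_u^{u_2}(f-c)\,\omega$ is nonnegative and vanishes at both ends.

For $z>0$, the ratio $g(u)=\omega(u+z)/\omega(u)$ is nonincreasing. Integration by parts gives
$$\int_{u_1}^{u_2}[f(u)-c]\,\omega(u+z)\,du=\int_{u_1}^{u_2}E_i(u)\,g'(u)\,du\le0 .$$
The value of $i$ exceeds $c$ in its next launch phase. By (EC.4), exchanging that phase with the pause strictly increases $\Pi$, a contradiction.

*Step 2: every launch at a positive time is complete.* Let $j$ be launched at $\theta>0$. By Step 1, a creator $i$ served just before $\theta$ is mature. Its value $c$ is the highest mature value, and $c>\rho_1\ge\rho_j$ by Proposition 2(a). By the highest-value observation, $j$ has value at least $c$ at its peak. The balancing rule then serves $j$ alone until its value falls to $c$ or another launch begins.

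Suppose some launch is incomplete, and let that of $j$ be the last such launch. The next launch, of a creator $k$, starts at $\theta+L$ with $c':=\phi_j(L)>c$, and it is complete. Put $L'=z_k(c')$.

We have $E_i(\theta)=E_j(\theta)$ and $E_i(\theta+L)\ge0=E_j(\theta+L)$. Together with (EC.5) for $k$, this gives
$$\int_0^L[\phi_j(y)-c]\,\omega(\theta+y)\,dy\le0,\qquad\int_0^{L'}[\phi_k(z)-c']\,\omega(\theta+L+z)\,dz=0 .$$
Both integrands change sign once, from negative to positive.

For $z\ge0$, the ratio $\omega(\theta+y+z)/\omega(\theta+y)$ is nonincreasing in $y$. For $0\le y\le L$, the ratio $\omega(\theta+y+z)/\omega(\theta+L+z)$ is nondecreasing in $z$. Single crossing gives, for all such $z$ and $y$ respectively,
$$\int_0^L[\phi_j(y)-c]\,\omega(\theta+y+z)\,dy\le0,\qquad\int_0^{L'}[\phi_k(z)-c']\,\omega(\theta+y+z)\,dz\ge0 .$$
By (EC.4), exchanging the two runs increases $\Pi$ by at least
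$$(c'-c)\int_0^L\!\!\int_0^{L'}\omega(\theta+y+z)\,dz\,dy>0,$$
a contradiction. By the last paragraph of part (a), the policy is an activation policy.

**Part (c).** Since $\kappa$ is $C^1$ and is not nondecreasing, $\log\omega$ is strictly convex on a neighbourhood of some $u_0>0$. Using the unit creator of Section 5.2, take
$$\phi_1(x)=\varphi(b+x/m),\quad m=\frac{u_0}{z(c^*)-b},\qquad\phi_2(x)=\phi_3(x)=\varphi(x/\varepsilon).$$
Suppose that an activation policy is optimal for each $\varepsilon$ in a sequence tending to zero.

Creators 2 and 3 are both served, because $\varphi(0)>\rho$ and an unserved creator has value at most $\rho$ (see EC.5(a)). Neither is launched at time zero. If creator 2 were, its value would lie below that of creator 1 until its peak and equal it afterwards, giving $E_1(0)<E_2(0)=0$.

So the two launches start at points $0<\theta_1<\theta_2$, where creator 1 has values $\ell_1\ge\ell_2$. By (EC.5), for $h=1,2$ we have $\ell_h>\varphi(0)$ and
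$$\int_0^{z(\ell_h)}[\varphi(y)-\ell_h]\,\omega(\theta_h+\varepsilon y)\,dy=0 .$$
Moreover $\theta_h=m[z(\ell_h)-b]+O(\varepsilon)$, which is bounded. Since $\omega$ is positive and continuous, every limit point $\ell$ of $\ell_h$ satisfies $\int_0^{z(\ell)}(\varphi-\ell)=0$. Hence $\ell_h\to c^*$ and $\theta_h\to u_0$.

For small $\varepsilon$, the ratio $\omega(\theta_2+\varepsilon y)/\omega(\theta_1+\varepsilon y)$ is therefore strictly increasing on $[0,z(\ell_1)]$. Single crossing gives
$$\int_0^{z(\ell_1)}[\varphi(y)-\ell_1]\,\omega(\theta_2+\varepsilon y)\,dy>0 .$$
So the threshold at the second launch exceeds $\ell_1$. By part (a) it equals $\ell_2$, which contradicts $\ell_2\le\ell_1$. ∎

## EC.7. Proof of Corollary 1

Here $\kappa$ is constant and $c_j(t)=\Gamma_j:=\Gamma_j(A)$. Theorem 3 and Proposition 2 give all the stated properties of an optimal policy except the choice of the first creator. If the first phase is balanced, that property holds because the common value only falls.

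Suppose instead that $k$ is launched at zero. If no other creator is served, all other indices are at most $\rho_1<\Gamma_k$. Otherwise let $j$ be the next creator served, starting at $u=L$. Then $c=\phi_k(L)=\Gamma_j$ is the largest of the other indices.

Assume $\Gamma_k<c$, so that $\int_0^L(\phi_k-c)\,\omega<0$. If $j$ is mature, this integral equals $E_j(0)$, contradicting (EC.3). If $j$ is accelerating, note that $\omega$ is exponential, so (EC.4) is a positive multiple of the difference between the $\omega$-averages of the two blocks. The reversal of $j$ has average $c$, so moving it to the front increases $\Pi$. Hence $\Gamma_k\ge c$.

Finally, the policies described differ only in the order of consecutive runs of accelerating creators with equal index. These runs have equal averages, so all the policies have the same revenue by (EC.4). One of them is optimal, and hence all are. ∎

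## EC.8. Proof of Example 1

Let $w(u)=\nu((u,\infty))$ and $z=z(c)$. Up to a term that does not depend on the path, the revenue is
$$\sum_{i=1,2}\int_0^\infty w(u)\,[\phi_i(x_i(u))-c]\,x_i'(u)\,du .$$
As $m\to\infty$, the term of creator 1 tends to zero uniformly over paths, by dominated convergence.

Suppose creator 2 receives no traffic while $0<x_1<b_1=m(b-y_c)$. Its traffic then consists of an opening run and of traffic at $u\ge b_1$. The opening run contributes at most $\max\{0,J(a)\}=0$, and the later traffic contributes $o(1)$.

Serving creator 2 exactly on $[z,2z]$ instead contributes $e^{-\delta z/a}J(a')>0$. So for large $m$, every optimal path serves creator 2 while $0<x_1<b_1$. By Proposition 2(a), creator 1 is later resumed. ∎

## EC.9. Proof of Proposition 3

Take the unit creator with a rational $\rho<q/p$. Let $g(y)=\int_0^y\varphi$ and $z^*=z(c^*)$, and let $d(y)$ be the distance from $y$ to $\{0,z^*\}$.

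The function $c^*y-g(y)$ vanishes at $0$ and $z^*$, is positive elsewhere, and tends to infinity. It has positive slope at $0$ and positive second derivative at $z^*$. So, for a constant $\beta>0$,
$$c^*y-g(y)\ge\beta\min\{1,d(y)^2\}.$$

Consider a Subset Sum instance with positive integers $m_1,\dots,m_N$ and target $1\le B\le T=\sum_im_i$. Use the $m_i$ as capacities, so that $G_i(x)=m_i\,g(x/m_i)$. For a rational $\varepsilon\in(0,z^*/2]$, choose a rational $V$ with $|V-z^*B|\le\varepsilon$. Let $A=V/\varepsilon$ on $[0,\varepsilon]$ and $A=0$ afterwards. By Lemma 1, the optimal revenue lies between $e^{-\delta\varepsilon}Z$ and $Z$, where
$$Z=\max\Big\{\sum_iG_i(x_i):x\ge0,\ \sum_ix_i=V\Big\}.$$

If a subset sums to $B$, give $m_iz^*$ to each of its members and adjust the total by at most $\varepsilon$. This shows $Z\ge c^*V-2P\varepsilon$.

If no subset does, every feasible $x$ has $\sum_im_i\,d(x_i/m_i)\ge z^*/2$. Some $i$ then has $d(x_i/m_i)\ge z^*/(2T)$, so
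$$Z\le c^*V-\beta\min\Big\{1,\Big(\frac{z^*}{2T}\Big)^2\Big\}.$$

Take $\varepsilon=\varepsilon_0T^{-3}$ for a small rational constant $\varepsilon_0$. The optimal revenues in the two cases are then separated by a gap of order $T^{-2}$. The number $z^*$ is a simple root of the elementary function $y\varphi(y)-g(y)$. So $z^*$ and $c^*=\varphi(z^*)$ can be computed to the required $O(\log T)$ bits in polynomial time, which yields $V$ and a rational number inside the gap. ∎
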